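\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Crit}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Farey staircase of fractional states in a competing population
with limited resources and dispersed initial scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the plateaux of the Binary-Agent-Resource (B-A-R) model
for every memory length $m$, for agents who hold two random strategies
with independent Gaussian initial scores. The spread of these scores
and the number $N$ of agents are assumed to exceed a fixed polynomial
in $2^m$ and in the inverse distance of the resource level
$L/N\ge1/2$ from the nearest transition. We prove that, with high
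probability, a string of $m+1$ outcomes containing $j$ ones has
limiting frequency exactly proportional to $\max(j-a,0)$, except on
the lowest plateau, where all strings are equally frequent. The
parameter $a$ is an explicit step function of $L/N$ whose steps are
indexed by Farey fractions. There are asymptotically
$(3/\pi^2)\binom{2m}{m}$ plateaux, and the frequencies on them have no
finite-size correction. For arbitrary initial scores and a nearly
uniform allocation of strategies, we prove that the frequencies have
the same form whenever they converge. An example shows that, without
dispersion, the state selected can depend on the initial history.
\end{abstract}

\maketitle

\section{Introduction}

How a population of adaptive agents responds to a change in the
resource for which it competes is a basic question about complex
adaptive systems. Arthur's bar-attendance problem \cite{arthur} and its
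binary version, the Minority Game (MG) \cite{cz}, are the standard
settings in which to ask it. In the MG, $N$ agents use the last $m$
outcomes to compete for $N/2$ places. When $m$ is small, the game
tends to follow Eulerian trails in the space of histories
\cite{jhj}, and the underlying period-two dynamics is exact in a
population containing all pairs of strategies \cite{acosta}. The
Binary-Agent-Resource (B-A-R) model \cite{jhzt} replaces $N/2$ by an
arbitrary resource level $L$.

Chan, Lo, Hui and Johnson \cite{chan} discovered that the response to
$L$ is a staircase. In their simulations with $m=3$, the highest
success rate $w_{max}$ passes through the values $1/2$, $12/17$,
$17/23$, $5/6$, $6/7$, $7/8$ and $1$. They also observed that the
statistics of the outcome following a history depend only on the
number $\zeta$ of zeros in it, and that histories with $\zeta$ above
some $\zeta_{max}$ are avoided. Assuming a periodic path, they derived
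the states with $\zeta_{max}\le1$ and their thresholds. The states
with $\zeta_{max}>1$ were left without a formula, both there and in
the sequel \cite{chan2}. Thus it remained to find which fractions
occur, where the transitions lie, and why a finite random population
should produce exact fractions at all.

The main analytic theory for $L\ne N/2$ is the replica calculation of
Challet, Marsili and Ottino \cite{cmo}. It uses a linear payoff and
replaces the true history by a random one. Those authors found
numerically that true histories behave differently once the attendance
becomes predictable, because the histories are then sampled unevenly.
The plateaux with $w_{max}>1/2$ are an extreme case of such uneven
sampling.

In the present work we answer the three questions above, with true
histories and for every $m$. We treat agents with two strategies whose
initial scores are widely dispersed. This is the diversity of initial
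preferences studied for the MG by Wong, Lim and Gao \cite{wong}. We
prove that the outcome frequencies converge to a truncated linear law,
which we call a \emph{ramp}, and we find its parameter for every
non-critical resource level. Neither periodicity nor stationarity is
assumed. The population and the dispersion need only be polynomial in
$2^m$ and in the inverse distance to a transition, so the agents may
hold a tiny fraction of the $2^{2^m}$ strategies. Reference
\cite{chan} uses zero initial scores. For that case we prove less: in
a nearly uniform population, ramps are the only possible limits. We
also show that the resource level alone need not decide which ramp
occurs.

The proof compares the path in the history space with a moving upper
barrier. The comparison is related to the last-exit construction of
Eulerian circuits \cite{best} and to the least action principle for
sandpiles \cite{flp}. Its errors are controlled by hitting times, as
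in the theory of rotor walks \cite{hp}. The difficulty here is that
the routing rule at each history depends on the past of the whole
system, and is known only up to an error.

The paper is arranged as follows. Section~\ref{sec:model} defines the
model and Sec.~\ref{sec:results} states the results. In
Sec.~\ref{sec:response} we study the collective response of the
agents, and in Sec.~\ref{sec:history} we construct the barrier. These
are combined in Sec.~\ref{sec:states} to obtain the states and the
transitions. Section~\ref{sec:other} treats other initial scores, and
Sec.~\ref{sec:discussion} discusses what remains open.

\section{Model}
\label{sec:model}

There are $P=2^m$ histories $\mu\in\{0,1\}^m$. A strategy assigns to
each history an action, $+1$ (access the resource) or $-1$ (abstain).
Each of the $N$ agents draws $s=2$ strategies independently and
uniformly, keeps a score for each, and plays the one with the higher
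score. If $n_1(t)$ agents access the resource at time $t$, the outcome
is $\sigma_t=1$ when $n_1(t)\le L$ and $\sigma_t=0$ otherwise. A
strategy gains a point if it recommended the action $2\sigma_t-1$, and
loses a point otherwise. The next history $\mu_{t+1}$ consists of the
last $m$ bits of $\mu_t\sigma_t$. We put
\[
 \theta=2L/N-1\in[0,1],
\]
so that $\sigma_t=1$ exactly when the mean action is at most $\theta$.

Unless stated otherwise, the $2N$ initial scores are independent
centered Gaussians of variance $2K^2$, independent of the strategies.
We call $K$ the \emph{dispersion}. Ties then have probability zero.

A string $e=\mu\sigma$ of length $m+1$ is an edge of the history space
(the de Bruijn graph), directed from its first $m$ bits to its last
$m$ bits. A function on edges is a \emph{circulation} if inflow equals
outflow at every history. The \emph{weight} $|e|$ or $|\mu|$ of a
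string is its number of ones, and \emph{layer} $k$ is the set of
histories of weight $k$. We write $o=11\cdots1$ for the history of
weight $m$. Let
\[
 f_t(e)=\#\{0\le u<t:\mu_u\sigma_u=e\},\qquad
 x_t(\mu)=f_t(\mu1)-f_t(\mu0).
\]
Throughout, $\|\cdot\|$ is the $\ell^1$ norm and $y_+=\max(y,0)$.

Write an agent's strategies as $\omega+\xi$ and $\omega-\xi$. The
entries $\xi_\mu$ are independent and equal $-1,0,1$ with
probabilities $\frac14,\frac12,\frac14$. Half the difference of the two
scores at time $t$ is $KZ+\xi\cdot x_t$, where $Z$ is a standard
Gaussian. The agent's action at history $\mu$ is therefore
$\omega_\mu+\xi_\mu\sgn(KZ+\xi\cdot x_t)$. For a fixed vector $x$ in
place of $x_t$, its expectation is the \emph{response}
\begin{equation}
 g_\mu(x)=\Ex\big[\xi_\mu\,\psi(\xi\cdot x/K)\big],\qquad
 \psi(y)=\operatorname{erf}(y/\sqrt2).
 \label{eq:g}
\end{equation}
We call a sequence of outcomes \emph{$\varepsilon$-consistent} if, for
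every $t$,
\begin{equation}
 \sigma_t=1\ \Rightarrow\ g_{\mu_t}(x_t)\le\theta+\varepsilon,\qquad
 \sigma_t=0\ \Rightarrow\ g_{\mu_t}(x_t)\ge\theta-\varepsilon .
 \label{eq:consistent}
\end{equation}

\section{Results: the staircase of resource-driven states}
\label{sec:results}

\subsection{Frequencies and transitions}

For $a\le m$, define the \emph{ramp law} on strings of length $m+1$ by
\begin{equation}
 p_a(e)=\frac{(|e|-a)_+}{\sum_{j=0}^{m+1}\binom{m+1}{j}(j-a)_+},
 \label{eq:ramp}
\end{equation}
and let $p_{-\infty}$ be the uniform law.

Let $S_n$ be a sum of $n$ independent copies of $\xi_\mu$, and put
\[
 \theta_n=\frac{\Ex|S_n|}{n}=4^{-n}\binom{2n}{n},\qquad
 A_k=\sum_{j>k}\binom mj,\qquad B_k=\binom mk .
\]
For $0\le a<m$, write $a=k+1-r$ with $k$ an integer and $0<r\le1$. Let
$S$ and $S'$ be independent and distributed as $S_{A_k}$ and
$S_{B_k}$. Define
\begin{equation}
 \Theta(a)=\frac1{A_k}\,\Ex\big[\,|S|\,\mathbf 1\{|S|\ge r|S'|\}\big],
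 \label{eq:Theta}
\end{equation}
and set $\Theta(a)=\theta_P$ for $a<0$. Conditioning on $|S|$ and
$|S'|$ gives
\begin{equation}
 \Theta(a)=A_k^{-1}\,\Ex[S\sgn(S+rS')],\quad
 \text{with $\sgn0$ read as $\sgn S$.}
 \label{eq:Theta2}
\end{equation}
For $r<1$, the left limit $\Theta(a-)$ is the same expression with
$\sgn0$ read as $-\sgn S$. For $r=1$, the left limit is
$\theta_{A_k+B_k}$, which by exchangeability is the same expression
with $\sgn0=0$. Hence $\Theta$ is a non-decreasing, right-continuous
step function, and its jumps are exactly at
\begin{equation}
 a=k+1-\frac iq,\qquad 0\le k<m,\quad 1\le i\le q\le B_k,\quad i\le A_k ,
 \label{eq:farey}
\end{equation}
with $i,q$ integers. Its values form a set $\Crit$ of at most $P^2$
\emph{critical levels}, the least being $\theta_P$ and the greatest
$1/2$. Finally, let
\[
 a(\theta)=\inf\{a<m:\Theta(a)>\theta\},\qquad \inf\emptyset=m .
\]
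Thus $a(\theta)=-\infty$ below $\theta_P$ and $a(\theta)=m$ above
$1/2$. In between, $a(\theta)$ takes each value $a$ in
Eq.~\eqref{eq:farey} on the plateau $\Theta(a-)<\theta<\Theta(a)$.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$m\ge1$, $0<\eta\le1/2$ and $\Lambda=(P/\eta)^C$. Suppose that
$K\ge\Lambda$ and $N\ge\Lambda^3$. With probability at least
$1-\exp(-N/\Lambda^3)$ over the strategies and initial scores,
\begin{equation}
 \|f_t-t\,p_{a(\theta)}\|\le\Lambda K
 \label{eq:main}
\end{equation}
for every $\theta\in[0,1]$ at distance at least $\eta$ from $\Crit$,
every initial history, and every $t\ge0$. Moreover, for such $K$ and
$\theta$, Eq.~\eqref{eq:main} holds for every $1/\Lambda$-consistent
sequence of outcomes.
\end{theorem}

The right side of Eq.~\eqref{eq:main} does not grow with $t$. The
limiting frequencies are therefore exactly rational at finite $N$, and
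are the same for all these populations.

\subsection{Success rates and long memories}

The frequency of the outcome 1 under $p_a$ is
\begin{equation}
 w(a)=\frac{\sum_{j=1}^{m+1}\binom{m}{j-1}(j-a)_+}
           {\sum_{j=0}^{m+1}\binom{m+1}{j}(j-a)_+},\qquad
 w(-\infty)=\frac12 .
 \label{eq:w}
\end{equation}
An agent's success rate up to time $t$ is the fraction of those turns
in which the agent took the winning action.

\begin{corollary}
\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, and with the same
probability, the following hold for $a=a(\theta)$ as $t\to\infty$. The
upper limit of every agent's success rate is at most $w(a)$. If some
agent holds two copies of the strategy that always accesses the
resource, then $w_{max}\to w(a)$. Every limit point of the mean
success rate lies within $1/\Lambda$ of
$\frac12+\frac12\Ex|\xi\cdot v|$, where $v(\mu)=p_a(\mu1)-p_a(\mu0)$.
\end{corollary}

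For fixed $m$, such an agent exists with probability tending to one as
$N\to\infty$.

\begin{table}[ht]
\begin{tabular}{|c|c|c||c|}
\hline
$a$ & $w(a)$ & Range of $L/N$ & Range of $L$ in Ref.~\cite{chan}\\
\hline\hline
$-\infty$ & $1/2$   & 0.5000--0.5982 & 510--600\\
$0$       & $5/8$   & 0.5982--0.6047 & not reported\\
$1$       & $12/17$ & 0.6047--0.6230 & 600--620\\
$4/3$     & $29/40$ & 0.6230--0.6248 & not reported\\
$3/2$     & $17/23$ & 0.6248--0.6350 & 620--640\\
$5/3$     & $22/29$ & 0.6350--0.6367 & not reported\\
$2$       & $5/6$   & 0.6367--0.6953 & 640--695\\
$5/2$     & $6/7$   & 0.6953--0.7422 & 695--745\\
$8/3$     & $7/8$   & 0.7422--0.7500 & 745--755\\
$3$       & $1$     & 0.7500--1.0000 & 755--1000\\
\hline
\end{tabular}
\caption{The ten plateaux for $m=3$, from Eqs.~\eqref{eq:Theta} and
\eqref{eq:w}. The last column gives the approximate ranges found in
simulations with $N=1001$ and zero initial scores. Those simulations
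lie outside the hypotheses of Theorem~\ref{thm:main} and are shown for
comparison.}
\label{tab:m3}
\end{table}

Table~\ref{tab:m3} lists the plateaux for $m=3$. Seven are the states
of Ref.~\cite{chan}, and Eq.~\eqref{eq:ramp} reproduces all the
outcome statistics tabulated there. For example, $a=3/2$ gives strings
of weights $2,3,4$ the relative frequencies $1,3,5$, whose total is
$6+12+5=23$. The three other plateaux are the three narrowest.

\begin{corollary}
\label{cor:large}
As $m\to\infty$, the number of plateaux of $a(\theta)$ is asymptotic
to $(3/\pi^2)\binom{2m}{m}$, and the first transition is at
$\theta_P\sim(\pi P)^{-1/2}$. Fix $\kappa>1$ and let
$\theta=\kappa(\pi P)^{-1/2}$. Then the fraction of histories with
positive frequency under $p_{a(\theta)}$ tends to $\kappa^{-2}$, and
\[
 \sqrt m\,\Big(w(a(\theta))-\frac12\Big)\longrightarrow
 \frac{1}{2\kappa^2\,\Ex(Z-z)_+},\qquad
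 \text{where }\Prob(Z>z)=\kappa^{-2}.
\]
\end{corollary}

The value $\theta\sqrt P=1/\sqrt\pi$ agrees with the endpoint of the
replica phase boundary for random histories \cite{cmo}.
Corollary~\ref{cor:large} describes what true histories do beyond that
point: the system retains about $1/(\pi\theta^2)$ of them, namely those
of largest weight.

\subsection{Other initial scores}

The ramp form does not depend on dispersion.

\begin{theorem}
\label{thm:rigid}
Let $\theta\in[0,1]$. Suppose that the empirical distribution of the
agents' ordered strategy pairs is within total variation distance
$4^{-P-1}$ of the uniform distribution. For any initial scores and any
way of breaking ties, if $f_t/t$ converges, then its limit is $p_a$
for some $a\in[-\infty,m]$.
\end{theorem}

For fixed $m$, the hypothesis on the population holds with probability
tending to one as $N\to\infty$. The selection of $a$, on the other
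hand, can fail without dispersion.

\begin{proposition}
\label{prop:zero}
Let $m\ge2$ and $\theta_P<\theta<\theta_P+4^{-P}$. Suppose that all
ordered strategy pairs are equally represented, all initial scores are
zero, and tied agents divide equally between their two strategies.
Then $f_t/t\to p_0$ from the initial history $11\cdots1$, whereas
$f_t/t\to p_{-\infty}$ from the initial history $00\cdots0$.
\end{proposition}

\section{Collective response of the agents}
\label{sec:response}

\subsection{Finite populations and general estimates}

We first reduce Theorem~\ref{thm:main} to its last assertion.

\begin{lemma}
\label{lem:vc}
Let $C$ be large and $N\ge\Lambda^3$. With probability at least
$1-\exp(-N/\Lambda^3)$, the mean action of the population is within
$1/(2\Lambda)$ of $g_\mu(x)$ for all $\mu$ and all $x\in\mathbb Z^P$.
\end{lemma}

\begin{proof}
We use two standard facts \cite[Chaps.~12 and 13]{dgl}. If a class of
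events cuts out at most $n$ subsets of any $N$ points, then the
probability that some empirical frequency in an independent sample of
size $N$ deviates from its mean by more than $\delta$ is at most
$8n\exp(-N\delta^2/32)$. The positivity sets of a vector space of
functions of dimension $j$ cut out at most $(N+1)^j$ subsets.

An agent accesses the resource when $\omega_\mu=1$ or
$\xi_\mu(KZ+\xi\cdot x)>0$. We may therefore take $n=P(N+1)^{P+1}$ and
$\delta=1/(4\Lambda)$. The resulting bound is at most
$\exp(-N/\Lambda^3)$ for large $C$.
\end{proof}

On this event every run of the game is $1/\Lambda$-consistent. The rest
of the proof of Theorem~\ref{thm:main} is deterministic.

We have $0<\psi'\le1$, $|\psi''|\le1$, and
\begin{equation}
 1-|\psi(y)|\le \exp(-y^2/2)\le2\psi'(y).
 \label{eq:tail}
\end{equation}
The response is the gradient of $F(x)=\Ex|KZ+\xi\cdot x|$, so
$\partial_\lambda g_\nu=\partial_\nu g_\lambda$. These derivatives are
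at most $1/K$ in absolute value. If $y$ and $y'$ are within distance
$\rho$ of $X$, Taylor's theorem gives
\begin{equation}
 \big|g_\nu(y')-g_\nu(y)-\nabla g_\nu(X)\cdot(y'-y)\big|\le\rho^2/K^2 .
 \label{eq:taylor}
\end{equation}
The response also preserves the order of the coordinates:
\begin{equation}
 y(\mu)\ge y(\nu)\quad\Longrightarrow\quad g_\mu(y)\ge g_\nu(y).
 \label{eq:order}
\end{equation}
To see this, let $\tilde\xi$ be $\xi$ with entries $\mu$ and $\nu$
exchanged. Then $2(g_\mu-g_\nu)$ is the expectation of
$(\xi_\mu-\xi_\nu)[\psi(\xi\cdot y/K)-\psi(\tilde\xi\cdot y/K)]$, which
is nonnegative because $\psi$ is non-decreasing. Finally, conditioning
on $\sum_\mu\xi_\mu$ and applying Jensen's inequality gives
\begin{equation}
 \Ex|\xi\cdot y|\ge\theta_P\|y\|\qquad\text{for }y\ge0 .
 \label{eq:jensen}
\end{equation}

\subsection{Response at a ramp}

For $c>0$ and $0\le d\le mc$, consider the unnormalized ramp
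$\Phi(e)=(c|e|-d)_+$. Any function of the weight is a circulation,
since the edges $0\mu,1\mu$ have the same weights as $\mu0,\mu1$.
Write $d=(k+1)c-b$ with $0\le k<m$ and $0\le b\le c$. Then
\begin{equation}
 \Phi(e)=\begin{cases}b+(|e|-k-1)c,&|e|>k,\\0,&|e|\le k.\end{cases}
 \label{eq:Phi}
\end{equation}
The \emph{profile} $X(\mu)=\Phi(\mu1)-\Phi(\mu0)$ equals $c$ on the set
$T_k=\{\mu:|\mu|>k\}$, equals $b$ on layer $k$, and vanishes below.
All $\nu\in T_k$ have the same response
\begin{equation}
 \Gamma(c,d)=g_\nu(X)=A_k^{-1}\,\Ex\big[S\,\psi\big((cS+bS')/K\big)\big],
 \label{eq:Gamma}
\end{equation}
where $S$ and $S'$ are the sums of the entries of $\xi$ over $T_k$ and
over layer $k$.

\begin{lemma}
\label{lem:response}
Let $X$ be such a profile and let $\nu\in T_k$.

(i) For every $\lambda\ne\nu$ we have $\partial_\lambda g_\nu(X)\le0$.
This derivative is the same for all $\lambda$ in layer $k$. In
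particular, at fixed $c$, the function $\Gamma$ is non-increasing in
$b$ and non-decreasing in $d$.

(ii) The derivative of $\Gamma$ with respect to $c$, at fixed $k$ and
$b$, satisfies
\[
 \sum_{\lambda\in T_k}\partial_\lambda g_\nu(X)\ge
 \frac{\operatorname{dist}(\Gamma,\Crit)}{2K}.
\]
\end{lemma}

\begin{proof}
(i) We have
$K\partial_\lambda g_\nu(X)=\Ex[\xi_\lambda\xi_\nu\psi'(\xi\cdot X/K)]$.
This vanishes if $|\lambda|<k$. If $|\lambda|=k$, it equals
$\Ex[SS'\psi'((cS+bS')/K)]/(A_kB_k)$. Given $|S|$ and $|S'|$, the
quantity $|cS+bS'|$ is at least as large for equal signs as for
opposite signs. Since $\psi'(y)$ decreases with $|y|$, the expectation
is nonpositive.

If $\lambda\in T_k$, let $Y$ be $\xi\cdot X$ with the terms
$\lambda,\nu$ omitted, and let $\chi(y)=\Ex\psi'((y+Y)/K)$. Then
$K\partial_\lambda g_\nu(X)=[\chi(2c)-\chi(0)]/8$. The Fourier
transform of $\chi$ is a Gaussian times a product of squared cosines.
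It is nonnegative, so $\chi$ is largest at $0$.

(ii) Put $U=(cS+bS')/K$, and read $\sgn U$ as $\sgn S$ when $U=0$.
Since $S$ is an integer, Eq.~\eqref{eq:tail} shows that $K$ times the
derivative is
\[
 \frac{\Ex[S^2\psi'(U)]}{A_k}
 \ge\frac{\Ex\big[|S|\,|\psi(U)-\sgn U|\big]}{2A_k}
 \ge\frac12\Big|\Gamma-\frac{\Ex[S\sgn U]}{A_k}\Big| .
\]
The last fraction is $\Theta(k+1-b/c)$ if $b>0$, by
Eq.~\eqref{eq:Theta2}, and it is $\theta_{A_k}$ if $b=0$. In both cases
it belongs to $\Crit$.
\end{proof}

\section{A barrier in the history space}
\label{sec:history}

This section is purely combinatorial. Fix an integer $D\ge1$ and put
$E=3P^2D$. Consider any sequence of outcomes that starts at $\mu_0=o$
and has its first 0 at a time $t_0>2E$. Let
\[
 c_t=\max_{u\le t}\max_\mu x_u(\mu).
\]
Call the outcome at time $t$ \emph{premature} if $\sigma_t=0$ and
$x_t(\mu_t)\le c_t-D$. Thus a 0 that is not premature leaves
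$x_{t+1}(\mu_t)\ge c_t-D$.

For $t\ge t_0$ we define the \emph{barrier} $\Phi_t$ to be the ramp
\eqref{eq:Phi} with parameters $(k_t,b_t,c_t)$. Its profile is $X_t$,
and $d_t=(k_t+1)c_t-b_t$. We start with $(k_{t_0},b_{t_0})=(m-1,0)$,
so that $\Phi_{t_0}=f_{t_0}$. Call $t$ a \emph{contact time} if
\[
 \mu_t=o,\qquad\sigma_t=0,\qquad f_t(o0)=\Phi_t(o0).
\]
In particular $t_0$ is a contact time. The pair $(k_t,b_t)$ changes
only at contact times, according to
\[
 (k_{t+1},b_{t+1})=\begin{cases}(k_t,b_t+1),&b_t<c_t-2E,\\
 (k_t-1,0),&b_t=c_t-2E.\end{cases}
\]
We call the second case a \emph{switch}. The barrier remains defined
unless a switch occurs with $k_t=0$. While it is defined,
$b_t\le c_t-2E$ and $\Phi_t$ is non-decreasing in $t$. At a contact
time, $d_t$ decreases by $1$ or by $2E$, and each edge of weight above
$k_t$ gains that amount.

We need a fixed correction to the barrier. For a given $k$, consider
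the Markov chain on histories of weight at least $k$ that appends a
fair random bit on $T_k$ and appends 1 on layer $k$. Let
$Q(\mu,\sigma)$ be its probability of appending $\sigma$ at $\mu$. Let
$G(\mu)$ be the expected number of visits to $\mu$ before reaching
$o$, summed over all starting points; thus $G(o)=0$. Define
\[
 h_k(\mu\sigma)=D\,G(\mu)Q(\mu,\sigma)
 +\tfrac12D\,\mathbf 1\{\sigma=0,\ \mu\in T_k\setminus\{o\}\},
\]
with $h_k(\mu\sigma)=0$ for $|\mu|<k$. Then $h_k$ vanishes on edges of
weight at most $k$ and on edges leaving $o$. The mean waiting time for
$m$ consecutive ones from a fair coin is $2P-2$, so
$\sum_\mu G(\mu)\le2P^2$ and $\|h_k\|\le E$. For $\mu\ne o$ with
$|\mu|\ge k$, the sum of $GQ$ over the two incoming edges is
$G(\mu)-1$. Hence
\begin{equation}
 h_k(0\mu)+h_k(1\mu)\le D\,G(\mu).
 \label{eq:super}
\end{equation}

\begin{lemma}
\label{lem:barrier}
Suppose that the barrier is defined at time $t\ge t_0$ and that no
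outcome before time $t$ is premature.

(i) We have $f_t\le\Phi_t+h_{k_t}$. In particular $x_t$ vanishes below
layer $k_t$, and on that layer
$0\le x_t(\mu)\le b_t+h_{k_t}(\mu1)\le c_t-E$.

(ii) If $t$ is a contact time and its outcome is not premature, then
$\|\Phi_t-f_t\|\le4PE$.
\end{lemma}

\begin{proof}
(i) The claim holds at $t_0$. Suppose that it holds at $t$, and that
the outcome at $t$ is not premature. Put $k=k_t$ and $\mu=\mu_t$. Only
edges of weight above $k$ have been used, so $|\mu|\ge k$. At a switch
each such edge gains $2E\ge E+1$, and so $f_{t+1}\le\Phi_{t+1}$.
Otherwise $k$ is unchanged, and we need only check the edge used at
time $t$. Write $\Phi=\Phi_{t+1}$ and $c=c_{t+1}$.

If $\mu=o$, the rule at contact times gives $f_{t+1}(o0)\le\Phi(o0)$.
Therefore $f_{t+1}(o1)\le f_{t+1}(o0)+c\le\Phi(o1)$.

If $\mu\ne o$, let $n=f_{t+1}(\mu0)+f_{t+1}(\mu1)$. This equals the
number of arrivals, $f_t(0\mu)+f_t(1\mu)$. Since $\Phi$ is a
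circulation, Eq.~\eqref{eq:super} gives
\[
 n\le\Phi(\mu0)+\Phi(\mu1)+D\,G(\mu).
\]
If $|\mu|=k$, then $x_t(\mu)\le c_t-E$, so the outcome is 1, and
$f_{t+1}(\mu1)\le n\le\Phi(\mu1)+h_k(\mu1)$. If $\mu\in T_k$, then
according as the outcome is 1 or 0,
\begin{align*}
 f_{t+1}(\mu1)&\le\tfrac12(n+c)\le\Phi(\mu1)+h_k(\mu1),\\
 f_{t+1}(\mu0)&\le\tfrac12(n-c+D)\le\Phi(\mu0)+h_k(\mu0).
\end{align*}

(ii) Put $R=\Phi_t-f_t$ and $h=h_{k_t}$. The path has returned to $o$,
so $R$ is a circulation. We have $R\ge-h$, $R(o0)=0$, and
$R(o1)=c_t-x_t(o)\le D$. By (i) and the definition of $c_t$,
\begin{equation}
 R(\mu1)-R(\mu0)=X_t(\mu)-x_t(\mu)\ge-h(\mu1)\quad\text{for all }\mu .
 \label{eq:bias}
\end{equation}
Let $V(\mu)=2^j$, where $j$ is the length of the final run of ones in
$\mu$, so that $1\le V\le P$. For $\mu\ne o$, appending 1 doubles $V$
and appending 0 resets it to 1. The total change of $V$ along a
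circulation is zero, and the edges leaving $o$ contribute nothing.
Thus
\[
 \sum_{\mu\ne o}\Big\{R(\mu1)+(V(\mu)-1)\big[R(\mu1)-R(\mu0)\big]\Big\}=0 .
\]
Equation \eqref{eq:bias} now gives $\sum_{\mu\ne o}R(\mu1)\le PE$, and
then $\sum_{\mu\ne o}R(\mu0)\le PE+E$. Finally,
$\|R\|\le\sum_eR(e)+2E\le2PE+3E+D\le4PE$.
\end{proof}

Part (ii) is what prevents errors from accumulating. However long the
game has run, the bound on its distance from the barrier returns to
$4PE$ at each contact time.

\section{The states with arbitrary $\zeta_{max}$}
\label{sec:states}

We now prove Theorem~\ref{thm:main}. Fix $K\ge\Lambda$, a level
$\theta$ at distance at least $\eta$ from $\Crit$, and a
$1/\Lambda$-consistent sequence. Since $P/\eta\ge4$, any fixed
polynomial in $P$ and $1/\eta$ is at most $\Lambda$ when $C$ is large.

\subsection{The two extreme states}

If $\theta\ge\frac12+\eta$, every outcome is 1, because
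$|g_\mu|\le\frac12$. Then $\|f_t-tp_m\|\le2m$.

Suppose that $0\le\theta\le\theta_P-\eta$. Let $y(\mu)=|x_t(\mu)|$, and
let $\mu$ be any history maximizing $y$. By Eqs.~\eqref{eq:order},
\eqref{eq:tail} and \eqref{eq:jensen},
\[
 g_\mu(y)\|y\|\ge y\cdot g(y)=\Ex\big[(\xi\cdot y)\psi(\xi\cdot y/K)\big]
 \ge\Ex|\xi\cdot y|-K\ge\theta_P\|y\|-K .
\]
If $y(\mu)\ge2K/\eta$, this gives $g_\mu(y)\ge\theta+\eta/2$. By
symmetry $g_\mu(x_t)=\sgn(x_t(\mu))\,g_\mu(y)$, so a visit to $\mu$
moves $x_t(\mu)$ towards zero. Hence $\|x_t\|\le P(2K/\eta+1)$ for all
$t$.

For a string $z$ of length at most $m+1$, let $n(z)$ count the times
$u<t$ at which $\mu_u\sigma_u$ ends in $z$. If $z$ has length at most
$m$, then $|n(z1)-n(z0)|\le\|x_t\|$ and $|n(z1)+n(z0)-n(z)|\le1$.
Induction on the length $j$ gives $|n(z)-2^{-j}t|\le1+\|x_t\|$. Taking
$j=m+1$ proves Eq.~\eqref{eq:main} in this case.

\subsection{Confinement near the ramps}

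Now let $\theta_P+\eta\le\theta\le\frac12-\eta$. The first $m$ outcomes
are 1, since $|g_\mu(x_t)|\le t/K$. We discard these steps and restart
the clock and the counts. The new sequence starts at $o$ and is
$\varepsilon$-consistent with $\varepsilon=(m+1)/\Lambda$. The left
side of Eq.~\eqref{eq:main} changes by at most $2m$. Choose
\[
 D=\big\lfloor10^{-8}\eta^3P^{-13}K\big\rfloor,\quad E=3P^2D,\quad
 M=\frac{100P^3E}{\eta},\quad\tau=\Big(\frac{4PM}{K}\Big)^2 .
\]
Since $2m+3\le3P$, we have $(2m+3)\tau\le0.05\,\eta D/K$. Thus, for
large $C$,
\begin{equation}
 2\varepsilon+\frac1K+(2m+3)\tau<\frac{\eta D}{4K},\qquad
 \varepsilon+\frac{M+1}{K}\le\frac\eta2 .
 \label{eq:constants}
\end{equation}
In particular $\varepsilon,\tau\le E/K$. Until the first 0 we have
$g_o(x_t)=\frac12\psi(t/K)$. The first 0 therefore occurs at a time
$t_0$ with $2E<\eta K/2\le t_0\le2K/\eta+1$, and the construction of
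Sec.~\ref{sec:history} applies. Write $\Gamma_t=\Gamma(c_t,d_t)$.

\begin{lemma}
\label{lem:confine}
For every $t\ge t_0$, the barrier is defined, no outcome before time
$t$ is premature, and $\|f_t-\Phi_t\|\le M$. Moreover
$|\Gamma_t-\theta|\le\eta/2$.
\end{lemma}

\begin{proof}
The first three assertions hold at $t_0$. Assume them at all times in
$[t_0,t]$. Then $\|x_u-X_u\|\le M$ at these times. We prove the last
assertion at $t$ and the first three at $t+1$. Every use of
Eq.~\eqref{eq:taylor} below involves vectors within $4PM$ of the
profile named, so its error is at most $\tau$.

\emph{Step 1: the response at the barrier.} Let $t'\le t$ be a contact
time whose outcome is not premature. By Lemma~\ref{lem:barrier},
$\|x_{t'}-X_{t'}\|\le4PE$. If $t'$ were a switch with $k_{t'}=0$, then
$X_{t'}$ would be within $2E$ of a constant vector. The response at a
constant vector is at most $\theta_P$. We would obtain
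$g_o(x_{t'})\le\theta_P+M/K<\theta-\varepsilon$, contradicting
$\sigma_{t'}=0$. So the barrier is defined at $t'+1$. It changes by at
most $4PE$ in norm, and hence
\begin{equation}
 \|\Phi_{t'+1}-f_{t'}\|\le8PE,\qquad\Gamma_{t'+1}\ge\theta-9PE/K .
 \label{eq:reset}
\end{equation}
Between contact times only $c_u$ changes, and $\Gamma_u$ does not
decrease. Also $X_{t_0}=x_{t_0}$. Thus $\Gamma_u\ge\theta-\eta/2$
throughout $[t_0,t]$.

Put $c=c_t$. Let $t_1\in[t_0,t]$ be the first time with $c_{t_1}=c$,
and let $\nu=\mu_{t_1-1}$. Then $x_{t_1}(\nu)=c$ and
\begin{equation}
 g_\nu(x_{t_1})\le\theta+\varepsilon+1/K .
 \label{eq:record}
\end{equation}
By Lemma~\ref{lem:barrier}(i), $\nu\in T_{k_u}$ for $u=t_1$, and hence
for all $u\in[t_1,t]$. Equations \eqref{eq:record} and
\eqref{eq:constants} give $\Gamma_{t_1}\le\theta+\eta/2$. On $[t_1,t]$
the value $c_u$ is fixed and $d_u$ does not increase. By
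Lemma~\ref{lem:response}(i), we conclude that
$|\Gamma_u-\theta|\le\eta/2$ on this interval.

\emph{Step 2: the outcome at $t$ is not premature.} For
$u\in[t_1,t]$ define the truncated vector
\[
 z_u(\lambda)=\min\{x_u(\lambda),\,c-D\}.
\]
A 0 that is not premature leaves $z_u$ unchanged. Hence $z_u$ is
non-decreasing in $u$, and $z_u(\nu)=c-D$ throughout. Also
$\|z_u-X_u\|\le M+PD\le2M$.

The vector $x_{t_1}-z_{t_1}$ is supported on $T_{k_{t_1}}$, has entries
in $[0,D]$, and equals $D$ at $\nu$. By the two parts of
Lemma~\ref{lem:response}, its scalar product with
$\nabla g_\nu(X_{t_1})$ is at least $\eta D/(4K)$. Together with
Eq.~\eqref{eq:record}, this gives
\begin{equation}
 g_\nu(z_{t_1})\le\theta+\varepsilon+\frac1K-\frac{\eta D}{4K}+\tau .
 \label{eq:chain1}
\end{equation}

Next we claim that $g_\nu(z_{u'})\le g_\nu(z_u)+2\tau$ whenever
$t_1\le u<u'\le t$ and $k_u=k_{u'}=k$. There are two cases.

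If $b_{u'}-b_u\le2M$, both vectors are within $4PM$ of $X_u$. Their
difference $z_{u'}-z_u$ is nonnegative and vanishes at $\nu$. The claim
follows from Eq.~\eqref{eq:taylor} and Lemma~\ref{lem:response}(i).

If $b_{u'}-b_u>2M$, the barrier has risen by more than $2M$ on every
edge $\lambda0$ with $\lambda\in T_k$. Each of these edges has
therefore been used between $u$ and $u'$. None of these outcomes was
premature, so $z_{u'}=c-D$ on all of $T_k$. Let $\bar z_u$ be the
profile equal to $c-D$ on $T_k$, to the average of $z_u$ over layer $k$
on that layer, and to zero below. Define $\bar z_{u'}$ likewise. By
Lemma~\ref{lem:response}(i), averaging over layer $k$ has no
first-order effect on $g_\nu$, and raising coordinates other than $\nu$
has a nonpositive first-order effect. Expanding about $X_{u'}$ and
about $X_u$, respectively, we obtain
\[
 g_\nu(z_{u'})\le g_\nu(\bar z_{u'})+\tau,\qquad
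 g_\nu(\bar z_u)\le g_\nu(z_u)+\tau .
\]
The profiles $\bar z_u\le\bar z_{u'}$ differ only on layer $k$, so
$g_\nu(\bar z_{u'})\le g_\nu(\bar z_u)$ by the same lemma. This proves
the claim.

There are at most $m$ values of $k_u$, and $z_u$ does not change at a
switch. Therefore
\begin{equation}
 g_\nu(z_t)\le g_\nu(z_{t_1})+2m\tau .
 \label{eq:chain2}
\end{equation}

Suppose now that the outcome at $t$ is premature, and put $\mu=\mu_t$.
Let $y$ be $x_t$ with coordinate $\nu$ lowered to $c-D$. If $\mu=\nu$,
then $y=x_t$. Otherwise
$\partial_\nu g_\mu(X_t)=\partial_\mu g_\nu(X_t)\le0$. In either case
$g_\mu(y)\ge g_\mu(x_t)-\tau$. Since $y(\nu)\ge y(\mu)$,
Eq.~\eqref{eq:order} gives $g_\nu(y)\ge g_\mu(y)$. Finally $z_t\le y$
with equality at $\nu$, so expansion about $X_t$ gives
$g_\nu(z_t)\ge g_\nu(y)-\tau$. Altogether
\[
 g_\nu(z_t)\ge\theta-\varepsilon-2\tau .
\]
This contradicts Eqs.~\eqref{eq:chain1}, \eqref{eq:chain2} and
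\eqref{eq:constants}.

\emph{Step 3: the distance at $t+1$.} Steps 1 and 2 show that the
barrier is defined at $t+1$ and that Lemma~\ref{lem:barrier}(i) applies
there. Let $t'\le t$ be the last contact time. The pair $(k,b)$ is
constant on $[t'+1,t+1]$. We claim that
\begin{equation}
 c_{t+1}-c_{t'+1}\le43PE/\eta .
 \label{eq:rise}
\end{equation}
If the left side is positive, let $u\in[t'+1,t]$ be the last time with
$c_{u+1}>c_u$. Then $\sigma_u=1$ and $x_u(\mu_u)=c_u$, so
$\mu_u\in T_k$. The vector $x_u-X_u$ vanishes at $\mu_u$, and its
positive part has norm at most $E$ by Lemma~\ref{lem:barrier}(i).
Expanding about $X_u$ and using Lemma~\ref{lem:response}(i), we find
\[
 \Gamma_u\le g_{\mu_u}(x_u)+E/K+\tau\le\theta+3E/K .
\]
Compare this with Eq.~\eqref{eq:reset}. As $c$ increases from
$c_{t'+1}$ to $c_u$ at fixed $(k,b)$, the response stays within
$\eta/2$ of $\theta$ and rises by at most $(9P+3)E/K$. Its derivative
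is at least $\eta/(4K)$ by Lemma~\ref{lem:response}(ii). Thus
$c_u-c_{t'+1}\le42PE/\eta$, and Eq.~\eqref{eq:rise} follows.

A unit increase of $c$ adds at most $2mP$ to the total mass of the
barrier. The negative part of $\Phi_{t+1}-f_{t+1}$ has norm at most
$E$. Equations \eqref{eq:reset} and \eqref{eq:rise} therefore give
\[
 \|\Phi_{t+1}-f_{t+1}\|\le\sum_e\big[\Phi_{t+1}(e)-f_{t+1}(e)\big]+2E
 \le8PE+\frac{86mP^2E}{\eta}+2E\le M. \qedhere
\]
\end{proof}

\subsection{Location of the transitions}

It remains to identify the ramps whose response is close to $\theta$.
Write $a=a(\theta)=k+1-r$, so that
$\Theta(a-)+\eta\le\theta\le\Theta(a)-\eta$. Put $\Delta=2K/\eta$.

\begin{lemma}
\label{lem:lock}
If $0\le d\le mc$ and $|\Gamma(c,d)-\theta|\le\eta/2$, then
$|d-ac|\le2mP^2\Delta$.
\end{lemma}

\begin{proof}
This is immediate if $c\le2P^2\Delta$, so assume the contrary. By
Eq.~\eqref{eq:farey}, the denominator of $r$ is at most $P$. The value
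$d_+=ac+\Delta$ corresponds to $b=rc-\Delta\in(0,c)$, for which
\[
 cS+bS'=c(S+rS')-\Delta S' .
\]
Suppose that $S\ne0$. If $S+rS'\ne0$, the first term has modulus at
least $2P\Delta$ and the second at most $P\Delta$. If $S+rS'=0$, the
second term has the sign of $S$ and modulus at least $\Delta$. In both
cases $cS+bS'$ has modulus at least $\Delta$ and has the sign
prescribed in Eq.~\eqref{eq:Theta2}. By Eq.~\eqref{eq:tail},
\[
 |\Gamma(c,d_+)-\Theta(a)|\le\exp(-2/\eta^2)<\eta/2 .
\]
Thus $\Gamma(c,d_+)>\theta+\eta/2$, and monotonicity in $d$ gives
$d<d_+$.

If $r<1$, apply the same argument to $d_-=ac-\Delta$, for which
$b=rc+\Delta<c$. The sign in the case $S+rS'=0$ is reversed, so
$|\Gamma(c,d_-)-\Theta(a-)|<\eta/2$ and $d>d_-$. If $r=1$,
exchangeability gives $\Gamma(c,ac)\le\theta_{A_k+B_k}=\Theta(a-)$, and
so $d>ac$.
\end{proof}

By Lemmas~\ref{lem:confine} and \ref{lem:lock}, for $t\ge t_0$ the
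counts $f_t$ are within $M+4mP^3\Delta$ of $c_t(|e|-a)_+$, which is a
multiple of $p_a$. Since $f_t$ has total mass $t$,
\[
 \|f_t-tp_a\|\le2M+8mP^3\Delta .
\]
For $t<t_0$ the left side is at most $2t_0$. After adding $2m$ for the
discarded steps, both bounds are at most $\Lambda K$ for large $C$.
This completes the proof of Theorem~\ref{thm:main}. \qed

\subsection{Success rates and the number of plateaux}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
We work on the event of Lemma~\ref{lem:vc}. An agent plays the leading
strategy, so at each turn the change in the agent's leading score is at
least the agent's gain, $+1$ for a win and $-1$ for a loss. Wins minus
losses up to time $t$ are therefore at most $\|x_t\|$. By
Theorem~\ref{thm:main}, $x_t/t\to v\ge0$, and $\|v\|=2w(a)-1$. This
gives the upper bound. An agent who always accesses the resource
attains it.

The mean gain at turn $t$ is $2\sigma_t-1$ times the mean action. Since
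$g=\nabla F$, it differs from $F(x_{t+1})-F(x_t)$ by at most
$1/(2\Lambda)+1/K\le2/\Lambda$. Sum over the turns, and note that
$F(x_t)/t\to\Ex|\xi\cdot v|$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
By Eq.~\eqref{eq:farey}, $\Theta$ has at most $B_k^2$ jumps in
$[k,k+1)$. If $A_k\ge B_k$, their number is that of the fractions in
$(0,1]$ with denominator at most $B_k$. By the classical count of Farey
fractions, this is asymptotic to $3B_k^2/\pi^2$. For large $m$ we have
$A_k\ge B_{k+1}+B_{k+2}\ge B_k$ whenever $|k-m/2|\le m^{2/3}$. These
$k$ carry all but a vanishing fraction of
$\sum_kB_k^2=\binom{2m}{m}$, which proves the count.

Stirling's formula gives $\theta_n\sim(\pi n)^{-1/2}$. With
$k=\lfloor a(\theta)\rfloor$, exactly $A_k+B_k$ histories have positive
frequency, and $\theta_{A_k+B_k}\le\theta\le\theta_{A_k}$. Since
$B_k=o(P)$, we obtain $A_k/P\to\kappa^{-2}$. The central limit theorem
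then gives $(2a(\theta)-m)/\sqrt m\to z$. Applying it again in
Eq.~\eqref{eq:w}, with convergence of moments, shows that
$2\sqrt m\,(w-\frac12)$ tends to $\Ex[Z(Z-z)_+]/\Ex(Z-z)_+$. The
numerator equals $\Prob(Z>z)$.
\end{proof}

\section{The states for other initial scores}
\label{sec:other}

\subsection{Possible limiting frequencies}

We prove Theorem~\ref{thm:rigid}. Suppose that $f_t/t\to p$. Then $p$
is a circulation, and $x_t/t\to v$, where $v(\mu)=p(\mu1)-p(\mu0)$. An
agent with $\xi\cdot v\ne0$ eventually uses the same strategy at every
turn. Allowing the other agents to choose either strategy, we see that
at late times the mean action at $\mu$ lies between $g^-_\mu-\delta$
and $g^+_\mu+\delta$. Here $\delta=\frac12\,4^{-P}$, and
\[
 g_\mu^\pm=\Ex[\xi_\mu\sgn(\xi\cdot v)]\pm\Prob(\xi_\mu\ne0,\ \xi\cdot v=0),
\]
with $\sgn0=0$. Consequently
\begin{equation}
 p(\mu1)>0\ \Rightarrow\ g_\mu^-\le\theta+\delta,\qquad
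 p(\mu0)>0\ \Rightarrow\ g_\mu^+\ge\theta-\delta .
 \label{eq:box}
\end{equation}
Let $Y_\mu=\xi\cdot v-\xi_\mu v(\mu)$. If $v(\mu)<0$, then $p(\mu0)>0$,
whereas $g_\mu^+=-\frac12\Prob(|Y_\mu|<|v(\mu)|)\le-2^{-P}$. This
contradicts Eq.~\eqref{eq:box}. Hence $v\ge0$. By symmetry of $Y_\mu$,
we have $g_\mu^+=\frac12\Prob(|Y_\mu|\le v(\mu))$, and
$g_\mu^-=\frac12\Prob(|Y_\mu|<v(\mu))$ when $v(\mu)>0$.

Let $c=\max v=v(\mu)$, and suppose that $b=v(\nu)<c$. Let $Y$ be
$\xi\cdot v$ with the terms $\mu,\nu$ omitted. Then
\begin{align*}
 4g_\mu^-&=\Prob(|Y|<c)+\Prob(b-c<Y<b+c),\\
 4g_\nu^+&=\Prob(|Y|\le b)+\Prob(c-b\le Y\le c+b).
\end{align*}
It follows that $4(g_\mu^--g_\nu^+)\ge\Prob(Y=0)-\Prob(Y=b+c)$. The
variable $Y$ is the difference of two independent variables with a
common, finitely supported law $q$, whose atoms have mass at least
$2^{-(P-2)}$. Therefore
\[
 \Prob(Y=0)-\Prob(Y=b+c)=\frac12\sum_y\big[q(y)-q(y+b+c)\big]^2
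 \ge\frac12\,4^{-(P-2)},
\]
where the bound comes from the largest point of the support. Thus
$g_\mu^--g_\nu^+\ge4\delta$. Since $p(\mu1)>0$, Eq.~\eqref{eq:box}
forces $p(\nu0)=0$.

We have shown that zeros have positive frequency only where $v$ is
maximal. With $p(\mu)=p(\mu0)+p(\mu1)$, this says that
\begin{equation}
 p(\mu0)=\tfrac12\big(p(\mu)-c\big)_+\quad\text{for every }\mu .
 \label{eq:obstacle}
\end{equation}
If $c=0$, let $p'$ be the uniform law. If $0<c\le1$, choose $d\le mc$
so that $p'(e)=(c|e|-d)_+$ has total mass one; this is possible because
the mass is $c$ at $d=mc$ and grows continuously without bound as $d$
decreases. In both cases $p'$ is a ramp law satisfying
Eq.~\eqref{eq:obstacle} with the same $c$.

The difference $R=p-p'$ thus satisfies $R(\mu0)=\beta_\mu R(\mu)$ for
some $\beta_\mu\in[0,\frac12]$. Since $R$ is a circulation, $R(\mu)$ is
an invariant signed measure, of total mass zero, for the chain that
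appends 0 at $\mu$ with probability $\beta_\mu$. This chain can reach
$o$ from every history, so it has just one recurrent class. Hence
$R=0$. \qed

\subsection{Dependence on the initial history}

We prove Proposition~\ref{prop:zero}. The mean action is now exactly
$g_\mu(x)=\Ex[\xi_\mu\sgn(\xi\cdot x)]$, and Eq.~\eqref{eq:order} still
holds. Suppose that the entries of $x$ lie in $\{c,c+1\}$, with minimum
$c\ge0$. At a history with $x(\mu)=c$, the response is at most its
average over all histories, which is at most $\theta_P$. The outcome
there is 1. At a history with $x(\mu)=c+1$,
\[
 g_\mu(x)\|x\|\ge\Ex|\xi\cdot x|>\theta_P\|x\| .
\]
Here Eq.~\eqref{eq:jensen} is strict because $x$ is not constant, so
that $\xi\cdot x$ is not identically zero on $\sum_\mu\xi_\mu=0$. Both
$g_\mu(x)$ and $\theta_P$ are multiples of $4^{-P}$. Hence
$g_\mu(x)>\theta$, and the outcome is 0.

Starting from a constant vector, each history therefore produces
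$1,0,1,0,\dots$ on successive visits. This lasts until all coordinates
have been raised by one simultaneously, which we call completing a
round. A round can end only at $o$, since the path must use the edge
$o0$ to leave $o$.

Start at $00\cdots0$ and suppose that the first round is completed.
Every history then has an odd number of departures. The number of
arrivals at $o$ is even, since the path ends there. The number of
arrivals at $1^{m-1}0$ is odd, since for $m\ge2$ this is neither
endpoint. But the difference of these two numbers is
$x(01^{m-1})+x(o)=2$, a contradiction. Thus $x_t\in\{0,1\}^P$ forever,
and $f_t/t\to p_{-\infty}$ as in Sec.~\ref{sec:states}\,A.

Now start at $o$, and compare with the circulation $\Phi(e)=|e|$. The
first $2|\mu|+1$ departures from $\mu$ use its edges exactly as often
as $\Phi$ prescribes, and the last of them is a 1. Follow the
alternating rule until the path stands at a history that has exhausted
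this quota. Since $\Phi$ is a circulation, this history is $o$. The
remainder $\Phi-f$ is then a nonnegative circulation vanishing at $o$.
Wherever it is nonzero, it is positive on the outgoing edge labelled 1.
Following such edges would lead to $o$, so $f=\Phi$ and $x\equiv1$.

No round ends earlier. At the end of one, $\Phi-f$ is a nonnegative
circulation with equal values on $\mu0$ and $\mu1$ for all $\mu$. It is
therefore constant, and it vanishes because $\Phi(0^{m+1})=0$. Hence
the same round repeats forever, and $f_t/t\to p_0$. \qed

\section{Discussion}
\label{sec:discussion}

For two strategies per agent and sufficiently dispersed initial scores,
we have obtained all the plateaux and transitions of the B-A-R model.
Two mechanisms produce them. First, the resource is over-used only
after histories whose accumulated excess of ones is nearly maximal.
Conservation of flow then forces the ramp law. This explains why the
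statistics depend only on $\zeta$, and gives
$\zeta_{max}=m-\lfloor a\rfloor$ for $a\ge0$. Second, half an agent's
score difference is close to $cS+bS'$, where $S$ and $S'$ are bounded
integers. A positive fraction of agents change strategy when $b/c$
crosses a ratio $|S|/|S'|$. The resulting jump in attendance holds
$b/c$ at that fraction over an interval of resource levels.

Chan \emph{et al.} compared their plateaux with those of the fractional
quantum Hall effect \cite{chan}. Theorem~\ref{thm:main} shows that they
share the property of being exact in the presence of disorder. Since
the proof uses only Eq.~\eqref{eq:consistent}, the limiting frequencies
are unchanged even if the attendance is altered arbitrarily, at every
turn, by up to $N/(4\Lambda)$.

The case $s=3$ reduces to $s=2$. The response is the gradient of the
expected leading score. The range of three numbers is half the sum of
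their pairwise distances, so for symmetric, independent and identically
distributed scores the expected maximum of three is $3/2$ times that of
two. The response is therefore $\frac32g$. Lemma~\ref{lem:vc} holds with
$n=P(N+1)^{3(P+1)}$, and Theorem~\ref{thm:main} follows with $2\theta/3$
in place of $\theta$.

Several questions remain open. For $s\ge4$ we have not proved the sign
condition of Lemma~\ref{lem:response}(i). For zero initial scores we
have not proved that the frequencies always converge, and
Proposition~\ref{prop:zero} shows that a complete description of that
case must take the initial history into account. Our constants are also
far from those of a practical simulation. The agreement in
Table~\ref{tab:m3} suggests that, in a population of moderate size,
disorder and random tie-breaking can play the part of dispersion.

\end{document}
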